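\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\DS}{\mathsf{DS}}
\newcommand{\Ndim}{\mathsf{N}}
\newcommand{\Gdim}{\mathsf{G}}
\newcommand{\cNdim}{c\text{-}\Ndim}
\newcommand{\gR}{\mathrel{\mathcal{R}}}
\newcommand{\gL}{\mathrel{\mathcal{L}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\title{On the Decidability of Multiclass PAC Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

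\begin{document}
\maketitle

\begin{abstract}
We ask whether PAC learnability can be decided for \emph{finite-state} classes, in which hypotheses, instances and labels are strings and a finite automaton checks whether a label is correct. The answer depends on the size of the label space. With finitely many labels, learnability is decidable in polynomial time: it is equivalent to the absence of a simple pattern in the automaton. The same test decides uniform convergence for arbitrary label spaces. With infinitely many labels, we show that PAC and computable PAC learnability of finite-state classes are both characterized by the finiteness of the (computable) Natarajan dimension, although this characterization fails for general classes. We then prove that learnability is undecidable, and exactly as hard as the halting problem, even though every first-order property of a finite-state class is decidable. Finally, we show that the DS dimension cannot be computed even on a domain of two points.
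\end{abstract}

\section{Introduction}

A characterization of learnability reduces the question of whether a class can be learned to the question of whether some dimension is finite. One may then hope to answer the second question by an algorithm. For classes described by arbitrary programs this is impossible \citep{schaefer,calvert,sterkenburg,caro}. But for such descriptions one cannot even decide whether a given sample is realizable, and the difficulty is already present with two labels. These results leave open whether learnability is decidable once all the individual shattering questions are, and whether the number of labels matters.

The number of labels matters elsewhere in the theory. With finitely many labels, PAC learnability is equivalent to uniform convergence, and the Natarajan and graph dimensions both characterize it. \citet{glu} proved that computable versions of these dimensions, and of all the \emph{distinguisher} dimensions of \citet{bchl}, characterize computable PAC (CPAC) learnability. With infinitely many labels, as when the answer to a question is itself a string, none of these equivalences can be taken for granted. Learnability is then governed by the DS dimension \citep{ds,brukhim}, which \citet{glu} showed to lie outside the framework of distinguishers. They suggested that computability might therefore behave differently in this case.

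We exhibit such a difference for \emph{finite-state} classes. These are the classes for which a finite automaton, reading a parameter $\theta$, an instance $x$ and a label $y$ side by side, checks whether $h_\theta(x)=y$. They include the classes definable in Presburger arithmetic, many classes of string functions, and the standard example of a class that is learnable without uniform convergence. For a finite-state class one can decide whether a sample is realizable, and whether the Natarajan dimension exceeds any given number. What remains is the question of finiteness.

We settle this question for both kinds of label space. In Section~\ref{sec:finite} we show that uniform convergence fails exactly when the minimal automaton contains a pattern that we call a \emph{switch}. Hence \emph{with finitely many labels, learnability is decidable in polynomial time}, and every learnable class has a polynomial-time proper agnostic learner. In Section~\ref{sec:infinite} we show that, for finite-state classes, the computable Natarajan dimension characterizes PAC and CPAC learnability with no assumption on the label space. Learnability is therefore semi-decidable. We then show that \emph{with infinitely many labels, learnability is equivalent to the halting problem}, while uniform convergence remains decidable in polynomial time.

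\subsection{Related Work}

\paragraph{Computable Learnability.}
CPAC learning was introduced by \citet{agarwal}, and its binary case was characterized by \citet{sterkenburg} and \citet{dellerose}. \citet{harrison} give conditions under which learnable binary classes are automatically computably learnable. \citet{schaefer} and \citet{calvert} locate the finiteness of the VC dimension in the arithmetical hierarchy for classes given by programs. The undecidability result of \citet{emx} is of another kind, as it concerns independence from set theory on an uncountable domain.

\paragraph{Multiclass Learnability.}
The Natarajan and graph dimensions appear in \citet{natarajan}, and \citet{daniely} study the failure of empirical risk minimization (ERM) with infinitely many labels. \citet{brukhim} proved that the DS dimension characterizes learnability, and \citet{pabbaraju26} obtained the optimal realizable sample complexity. \citet{brukhim} also constructed an unlearnable class of Natarajan dimension one. Our Theorem~\ref{thm:natarajan} implies that no encoding makes such a class finite-state. Our reduction from the halting problem first builds a partial concept class in the sense of \citet{partial}, and then completes each concept with a label of its own, as in \citet{pabbaraju24}.

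\paragraph{Automatic Structures.}
Our representation comes from the theory of automatic structures \citep{kn}. \citet{jain} study it for identification in the limit. \citet{benedikt} show that the VC dimension is always finite in several fragments of the logic of automatic relations, but not in the full logic. The existence of \emph{infinite} homogeneous sets in automatic structures is decidable \citep{rubin,ramseyq}, whereas dimensions concern arbitrarily large \emph{finite} configurations. Our use of finite monoids is in the spirit of the classification of regular languages by communication complexity \citep{tesson}. We know of no earlier decision procedure for the finiteness of the VC dimension of an automatic family.

\section{Problem Set-up}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$. The factor of a word $w$ on an interval $J$ of positions is $w[J]$. We identify a tuple of words of equal length with one word over the product alphabet, and call its components \emph{tracks}. A \emph{line} of $P\subseteq\Y^n$ in direction $i$ is a maximal nonempty subset of $P$ whose points agree outside coordinate $i$. A \emph{box} is a product of two-element sets. A \emph{pseudo-cube} is a finite nonempty set in which every line has at least two points.

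\paragraph{Learnability.}
For a distribution $D$ on $\X\times\Y$, let $\R_D(h)=\Pr_{(x,y)\sim D}[h(x)\neq y]$. A class $\H\subseteq\Y^\X$ is (agnostically) \emph{PAC learnable} if there are a learner and a function $m(\epsilon,\delta)$ such that, for every $D$, the learner turns any number $m\ge m(\epsilon,\delta)$ of independent examples into a predictor of risk at most $\inf_{h\in\H}\R_D(h)+\epsilon$ with probability at least $1-\delta$. The bound may not depend on the lengths of the examples. The class is \emph{CPAC learnable} if the learner can be taken to be an algorithm that halts on every sample and returns a program for a total predictor.

\paragraph{Dimensions characterizing learnability.}
A finite set $X\subseteq\X$ is \emph{N-shattered} if $\H|_X$ contains a box, and \emph{DS-shattered} if $\H|_X$ contains a pseudo-cube. It is \emph{G-shattered} if there is $f:X\to\Y$ such that every subset of $X$ equals $\{x\in X:h(x)=f(x)\}$ for some $h\in\H$. The suprema of the sizes of such sets are the Natarajan dimension $\Ndim(\H)$, the DS dimension $\DS(\H)$ and the graph dimension $\Gdim(\H)$. Clearly $\Ndim(\H)\le\DS(\H)$.

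The \emph{computable} Natarajan dimension $\cNdim(\H)$ of \citet{glu} is the least $d$ for which an algorithm, given $d+1$ points and a box of labelings, returns a member of the box that $\H$ does not realize.

\begin{fact}[\citealp{natarajan,bchl,daniely,ds,brukhim}]\label{fact:dims}
Let $\H\subseteq\Y^\X$.
\begin{enumerate}
\item $\H$ is PAC learnable if and only if $\DS(\H)<\infty$. The same holds in the realizable setting.
\item $\H$ has uniform convergence if and only if $\Gdim(\H)<\infty$. In that case every ERM learns $\H$ from $O((\Gdim(\H)+\log(1/\delta))/\epsilon^2)$ examples.
\item If $\Y$ is finite, then $\H$ is PAC learnable if and only if $\Gdim(\H)<\infty$.
\item A class of Natarajan dimension at most $N$ on $s$ points, using at most $k$ labels at each point, has at most $s^Nk^{2N}$ members.
\end{enumerate}
\end{fact}

\paragraph{Finite-state classes.}
Let $\Sigma$ be a finite alphabet and $\#\notin\Sigma$. A \emph{padding} of a tuple of strings is obtained by appending copies of $\#$ to bring them to some common length. A relation on $\Sigma^*$ is \emph{regular} if the set of all paddings of its tuples is a regular language.

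\begin{definition}[Finite-state class]
Let $\Theta,\X\subseteq\Sigma^*$ be nonempty. A class $\H=\{h_\theta:\theta\in\Theta\}$ of functions $\X\to\Sigma^*$ is \emph{finite-state} if the relation $\{(\theta,x,h_\theta(x)):\theta\in\Theta,\ x\in\X\}$ is regular. A \emph{presentation} of $\H$ is the transition table of a deterministic finite automaton for the paddings of this relation. The label space $\Y$ is the set of values of the $h_\theta$.
\end{definition}

Intervals and axis-parallel rectangles over binary numerals are finite-state, as are Hamming balls of a fixed radius and the translations $x\mapsto x+\theta$. Another example is the class of \citet{daniely} in which, for each finite $A\subseteq\mathbb N$, the hypothesis $h_A$ answers $A$ on points of $A$ and $\star$ elsewhere. Here $A$ is written as a characteristic string and $x$ in unary. This class is learnable and has infinite graph dimension.

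\begin{fact}[\citealp{buchi,kn}]\label{fact:regular}
Relations that are first-order definable from regular relations are regular, and first-order sentences about regular relations are decidable. Languages definable in monadic second-order logic over the positions of a word are regular. In both cases an automaton can be computed from the definition.
\end{fact}

In particular, we can decide whether an automaton is a presentation, whether a sample is realizable, and whether $\Ndim(\H)\le d$ for a given $d$. It follows that $\cNdim(\H)=\Ndim(\H)$ for finite-state classes.

\section{Characterizing Uniform Convergence with Switches}\label{sec:finite}

In this section we characterize the finite-state classes of finite graph dimension, and deduce that learnability is decidable for finite $\Y$. We regard the language $L$ of a presentation as having two tracks. The first, over $\Sigma_1=\Sigma\cup\{\#\}$, holds the parameter. The second, over $\Sigma_2=\Sigma_1^2$, holds the labeled example. Let $\mathsf A$ be the minimal deterministic automaton for $L$, with state set $Q$. We write $q\cdot(u,v)$ for the state reached from $q$ on the word with tracks $u$ and $v$.

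\begin{definition}[Switch]
A \emph{switch} consists of states $q,p_0,p_1$ with $p_0\neq p_1$, words $u_-,u_*,u_+$ for one track and words $v_0,v_1$ for the other, all of the same length, such that for all $b,c\in\{0,1\}$,
\[
q\cdot(u_-,v_b)=q,\qquad q\cdot(u_*,v_b)=p_b,\qquad p_c\cdot(u_+,v_b)=p_c .
\]
Either track may be the one that holds $u_-,u_*,u_+$.
\end{definition}

Thus one track can wait, record one bit of the other track, and then keep that bit.

\begin{theorem}\label{thm:switch}
A finite-state class $\H$, with any label space, has finite graph dimension if and only if $\mathsf A$ has no switch. This can be decided in time polynomial in the size of a presentation.
\end{theorem}

Classes that pass this test can be learned efficiently (see Appendix~\ref{app:erm} for the proof).

\begin{proposition}\label{prop:erm}
Each finite-state class of finite graph dimension has an ERM that runs in time polynomial in the total length of the sample.
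\end{proposition}

Together with Fact~\ref{fact:dims}, these two results settle the case of finitely many labels.

\begin{corollary}\label{cor:finite}
For a finite-state class with $|\Y|<\infty$, the following are equivalent, and are decidable in polynomial time: PAC learnability, CPAC learnability, proper agnostic learnability in polynomial time, and the absence of a switch.
\end{corollary}

\subsection{The Absence of Switches as a Necessary Condition}

Call $L$ \emph{universal} if every Boolean matrix $B$ can be written as $B_{ij}=\mathbf 1[(u_i,v_j)\in L]$ with words $u_i,v_j$ of a common length.

\begin{lemma}\label{lem:necessary}
$\Gdim(\H)=\infty$ if and only if $L$ is universal. If $\mathsf A$ has a switch, then $L$ is universal.
\end{lemma}

\begin{proof}
A G-shattered set of size $d$ yields, after padding, every matrix with $d$ columns. Conversely, suppose that $L$ yields the matrix whose rows are the elements of $\{1\}\times\{0,1\}^d$. Every row and column contains a $1$, so all the words are padded parameters and examples. The all-ones row shows that the examples have distinct instances, and the last $d$ of these are G-shattered.

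Now take a switch with $u_-,u_*,u_+$ on the first track; the other case is symmetric. For a matrix $B$ with $d$ rows,
\[
q\cdot\bigl(u_-^{\,i-1}u_*u_+^{\,d-i},\ v_{B_{1j}}\cdots v_{B_{dj}}\bigr)=p_{B_{ij}} .
\]
Since $\mathsf A$ is minimal, we can prepend a word that reaches $q$ and append a word that separates $p_0$ from $p_1$. This produces $B$ for every $B$, or the complement of $B$ for every $B$.
\end{proof}

\subsection{The Absence of Switches as a Sufficient Condition}

Throughout this subsection, $\mathsf A$ has no switch. Let $M$ be its transition monoid, acting on $Q$ from the right, and let $\phi(u,v)\in M$ be the transformation induced by $(u,v)$. Fix $\omega\ge1$ such that $a^\omega$ is idempotent for every $a\in M$. Write $a\gR a'$ if $aM=a'M$, write $a\gL a'$ if $Ma=Ma'$, and let $\|a\|=|MaM|$. We use the following standard property of finite monoids \citep{pin}:
\begin{equation}\label{eq:stable}
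\|p\|\ge\|pc\|,\quad\text{with equality only if } p\gR pc .
\end{equation}

A matrix over $M$ is \emph{attainable} if it equals $(\phi(u_i,v_j))_{ij}$ for words of a common length. A pair $(a_0,a_1)\in M^2$ is \emph{free} if $(a_{B_{ij}})_{ij}$ is attainable for every Boolean matrix $B$. If $(a_0,a_1)$ is free, then so are $(a_1,a_0)$ and $(a_0s,a_1s)$ for every $s\in M$.

Our aim is to show that every free pair has $a_0=a_1$. We will take words attaining a large matrix and examine the time at which each entry reaches its final $\mathcal R$-class. Ramsey theory makes these times coincide, or proceed row by row, or proceed column by column. We use it in the following form, where submatrices keep the order of rows and columns.

\begin{fact}[\citealp{nr,ah}]\label{fact:ramsey}
For every Boolean matrix $B$ and all $k,r$ there is a Boolean matrix $C$ with the following property. Give one of $r$ colors to each selection of between $1$ and $k$ rows and between $1$ and $k$ columns of $C$. Then $C$ has a submatrix equal to $B$ within which the color of a selection depends only on the Boolean matrix that it selects.
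\end{fact}

This is the Ramsey theorem for ordered relational structures, applied once for each matrix of size at most $k\times k$. We first translate the absence of switches into an identity in $M$.

\begin{lemma}\label{lem:identity}
If the $3\times2$ matrix with rows $(e,e)$, $(g_0,g_1)$, $(f,f)$ or its transpose is attainable, then $e^\omega g_0f^\omega=e^\omega g_1f^\omega$.
\end{lemma}

\begin{proof}
Let $u_-,u_*,u_+$ and $v_0,v_1$ attain the matrix, and suppose that the two products differ on a state $r$. Put $q=re^\omega$ and $p_b=qg_bf^{2\omega-1}$. Then $p_0f\ne p_1f$, so $p_0\ne p_1$. Moreover, $qe^{2\omega}=q$ and $p_bf^{2\omega}=p_b$. Hence the words $u_-^{2\omega}$, $u_*u_+^{2\omega-1}$, $u_+^{2\omega}$ and $v_0^{2\omega}$, $v_1^{2\omega}$ form a switch.
\end{proof}

From now on we use the absence of switches only through Lemma~\ref{lem:identity}. Its statement is preserved by exchanging the tracks. It is also preserved by reversing all words and passing to the opposite monoid.

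\begin{lemma}\label{lem:quiet}
If $(c_0,c_1)$ is free and $pc_0\gR p$, then $pc_0s=pc_1s=p$ for some $s\in M$.
\end{lemma}

\begin{proof}
Choose $r$ with $pc_0r=p$. Let $s'=r(c_0r)^{\omega-1}$, $e=c_0s'$ and $g=c_1s'$. Then $e$ is idempotent, $pe=p$, and $(e,g)$ is free. Lemma~\ref{lem:identity} for the rows $(e,e),(e,g),(e,e)$ gives $e=ege$. Thus $p=pge$, and $s=s'e$ works.
\end{proof}

Call a free pair $(a_0,a_1)$ \emph{critical} if $a_0\neq a_1$ and $\|a_0\|+\|a_1\|$ is maximal among free pairs with distinct entries.

\begin{lemma}\label{lem:critical}
Let $(a_0,a_1)$ be critical. There are free pairs $(p_0,p_1)$ and $(c_0,c_1)$ and elements $s_0,s_1\in M$ such that $p_0\gR a_0$ and, for $b\in\{0,1\}$,
\[
a_b=p_bc_b\qquad\text{and}\qquad p_0s_b=p_1s_b=p_b .
\]
\end{lemma}

\begin{proof}
\underline{Making the times homogeneous.}
Fix a Boolean matrix $U$ with three properties:
\begin{enumerate}
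\item[(i)] every pair $(m_0,m_1)$ for which $(m_{U_{ij}})_{ij}$ is attainable is free;
\item[(ii)] $U$ has more than $|\Sigma_1|$ distinct rows;
\item[(iii)] some two columns of $U$ show all four patterns in $\{0,1\}^2$, and so do some two rows.
\end{enumerate}
For (i), let $U$ contain a counterexample to freeness for each of the finitely many non-free pairs. Enlarging $U$ then gives (ii) and (iii).

Let $B$ be a $3\times3$ array of copies of $U$, bordered and separated by all-zero rows $\mu_0<\dots<\mu_3$ and all-zero columns $\nu_0<\dots<\nu_3$. We call the entries in the copies of $U$ \emph{data entries}. They lie in three horizontal bands.

For a matrix $C$, take words $u_i,v_j$ of length $n$ attaining $(a_{C_{ij}})_{ij}$. Let $\phi_{ij}(s,t)$ be the image under $\phi$ of letters $s+1,\dots,t$ of $(u_i,v_j)$, and set
\[
t_{ij}=\min\{t:\phi_{ij}(0,t)\gR a_{C_{ij}}\}.
\]
Then $\phi_{ij}(0,t)\gR a_{C_{ij}}$ holds exactly when $t\ge t_{ij}$. The \emph{times} of a submatrix are $0$, $n$, and the numbers $t_{ij}$ and $\max(t_{ij}-1,0)$ for its entries. Color each submatrix of size at most $3\times3$ by recording how its times compare, and recording $\phi_{ij}(s,t)$ for all its entries $(i,j)$ and all its times $s\le t$. In this record, entries and their times are named by position within the submatrix, so the number of colors depends only on $M$. By Fact~\ref{fact:ramsey} we may choose $C$ and pass to a copy of $B$ in which equal submatrices have equal colors.

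On all-zero submatrices with rows $i<i'$ and columns $j<j'$, the signs
\[
\alpha=\operatorname{sign}(t_{ij}-t_{i'j'}),\qquad \beta=\operatorname{sign}(t_{ij'}-t_{i'j})
\]
are now constant. A zero data entry and any entry $(\mu_k,\nu_l)$ are opposite corners of such a submatrix.

\underline{Case 1: $\alpha=0$ or $\beta=0$.}
All zero data entries have the same time $t$, namely $t_{\mu_3\nu_3}$ if $\alpha=0$ and $t_{\mu_3\nu_0}$ if $\beta=0$. By homogeneity, the values $\phi_{ij}(0,t)$ and $\phi_{ij}(t,n)$ at a data entry depend only on $b=B_{ij}$. Call them $p_b$ and $c_b$. Both pairs are free by (i), and $p_0\gR a_0$. We claim that $p_0=p_1$, so that we may take $s_0=s_1=1$.

This is clear if $t=0$. Otherwise write $p_b=q_bl_b$, where $q_b=\phi_{ij}(0,t-1)$ and $l_b=\phi_{ij}(t-1,t)$ again depend only on $b$. The pair $(q_0,q_1)$ is free. By \eqref{eq:stable}, $\|q_0\|>\|a_0\|$ and $\|q_1\|\ge\|a_1\|$, so criticality gives $q_0=q_1$. The matrix $(l_{U_{ij}})_{ij}$ is attained by one-letter words, so it has at most $|\Sigma_1|$ distinct rows. By (ii), $l_0=l_1$.

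\underline{Case 2: $\alpha,\beta\neq0$.}
Exchanging the tracks replaces $(\alpha,\beta)$ by $(\alpha,-\beta)$, and reversing the order of the rows replaces it by $(-\beta,-\alpha)$. We will use only (i), (iii) and Lemma~\ref{lem:identity}, which these operations preserve. We may therefore assume that $\alpha=\beta=-1$.

Let $\tau_k=t_{\mu_k\nu_3}$ for $k=1,2$. A zero data entry $(i,j)$ has $t_{ij}<\tau_k$ if $i<\mu_k$, and $t_{ij}>\tau_k$ if $i>\mu_k$. In particular, $\tau_1<\tau_2$. By homogeneity there are elements $p_b,c_b,q_b$, independent of $k$, such that every data entry with $B_{ij}=b$ satisfies
\[
\phi_{ij}(0,\tau_k)=p_b,\quad \phi_{ij}(\tau_k,n)=c_b\quad\text{if } i<\mu_k,
\qquad\quad
\phi_{ij}(0,\tau_k)=q_b\quad\text{if } i>\mu_k .
\]
All three pairs are free, $a_b=p_bc_b$, and $p_0\gR a_0$. Since $q_0$ is not $\mathcal R$-equivalent to $a_0$, criticality gives $q_0=q_1=:q$ as in Case 1.

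The value $\phi_{ij}(\tau_1,\tau_2)$ at a data entry depends only on $b$ and on the band of $i$. Call it $f_b$, $g_b$ and $e_b$ in the first, second and third band, respectively. Comparing the prefixes at $\tau_1$ and $\tau_2$ gives
\[
p_bf_b=p_b,\qquad qg_b=p_b,\qquad qe_b=q .
\]
By (iii), the matrix with rows $(e_0,e_0),(g_0,g_1),(f_b,f_b)$ is attainable for each $b$. Multiplying the identity of Lemma~\ref{lem:identity} by $q$ on the left gives $p_0f_b^\omega=p_1f_b^\omega$. This common value is $p_b$, so we take $s_b=f_b^\omega$.
\end{proof}

We can now complete the characterization.

\begin{proof}[Proof of Theorem~\ref{thm:switch}]
By Lemma~\ref{lem:necessary}, a switch implies $\Gdim(\H)=\infty$. Suppose that there is no switch and that $\Gdim(\H)=\infty$, so that $L$ is universal. Apply Fact~\ref{fact:ramsey} with $k=1$ to a matrix $U$ with property (i), write the resulting matrix $C$ using words $u_i,v_j$, and color its entries by $\phi(u_i,v_j)$. This gives a free pair whose entries are distinct, since one rejects and the other accepts. Hence a critical pair $(a_0,a_1)$ exists.

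Lemma~\ref{lem:critical} gives $a_1\in p_1M=p_0M=a_0M$. Applying it also to $(a_1,a_0)$ shows that $a_0\gR a_1$. By left-right symmetry, the entries of every critical pair are $\mathcal L$-equivalent as well. We now use the following cancellation rule:
\begin{equation}\label{eq:cancel}
\text{if } m_0\gL m_1 \text{ and } m_0s=m_1s=m_0,\text{ then } m_0=m_1 .
\end{equation}
Indeed, writing $m_1=rm_0$, we get $m_1=rm_0s=m_1s=m_0$.

If $p_0\ne p_1$, then $(p_0,p_1)$ is critical by \eqref{eq:stable}, and \eqref{eq:cancel} with $s=s_0$ gives a contradiction. So $p_0=p_1=:p$. Lemma~\ref{lem:quiet} provides $s$ with $a_0s=a_1s=p$, and therefore $a_0sc_0=a_1sc_0=a_0$. By \eqref{eq:cancel}, $a_0=a_1$, which is again a contradiction.

For the algorithm, first minimize the automaton. For fixed $q,p_0,p_1$, the definition of a switch prescribes the endpoints of eight runs of equal length. This is a reachability question on $Q^8$, with transitions indexed by five letters. It suffices to try all triples of states and both assignments of the tracks.
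\end{proof}

\section{Learnability of Finite-State Classes with $|\Y|=\infty$}\label{sec:infinite}

With infinitely many labels, a class can contain a switch and still be learnable. In this section we first show that the Natarajan dimension determines when this happens. We then show that its finiteness cannot be decided.

\subsection{The Natarajan Dimension Suffices for Finite-State Classes}

\begin{theorem}\label{thm:natarajan}
For a finite-state class $\H$ with any label space, the following are equivalent: $\cNdim(\H)<\infty$, $\Ndim(\H)<\infty$, $\H$ is PAC learnable, and $\H$ is CPAC learnable.
\end{theorem}

The main step is that $\Ndim(\H)<\infty$ implies $\DS(\H)<\infty$. We start from a lemma that holds for all classes. It is implicit in the work of \citet{brukhim} and \citet{list} on list learning, and we give a direct proof in Appendix~\ref{app:thick}.

\begin{lemma}\label{lem:thick}
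Suppose that $\Ndim(\H)<\infty$ and $\DS(\H)=\infty$. For all $d,K\ge1$ there are a set $X$ of size $d$ and a finite nonempty $P\subseteq\H|_X$ in which every line has more than $K$ points.
\end{lemma}

We will find boxes by cutting and pasting. Fix a regular language $R$ of words with several tracks. Two factors are \emph{interchangeable} if substituting one for the other never changes membership in $R$. This is the syntactic congruence of $R$. It has finitely many classes, each of them regular. An interval $J$ is \emph{flexible} for track $i$ of a word $w$ if $w[J]$ is interchangeable with a word of the same length that differs from it on track $i$ and on no other track.

\begin{observation}\label{obs:paste}
Suppose that $w\in R$ has $t$ pairwise disjoint intervals that are flexible for $t$ different tracks. Then $R$ contains a box on these tracks, with all other tracks as in $w$.
\end{observation}

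The next lemma finds such intervals when the varying tracks are almost entirely blank.

\begin{lemma}\label{lem:sparse}
Let $R$ be a regular language with tracks $(w,z_1,\dots,z_t)$, where the $z_i$ are over an alphabet $\Gamma$ with a blank letter, and let $r\ge1$. There is $K$ with the following property. Fix $w$, and let $Z$ be a set of tuples $z$ with $(w,z)\in R$ in which each $z_i$ has at most $r$ non-blank letters. If $|Z|$ exceeds $K$ times the total number of lines of $Z$, then $\{z:(w,z)\in R\}$ contains a box.
\end{lemma}

\begin{proof}
Let $\kappa$ be the number of interchangeability classes, and put
\[
c=t(r+2),\qquad F=c|\Gamma|+(c+1)\kappa+2,\qquad K=(r+1)!\,F^r .
\]
Identify each $z_i$ with its set of non-blank (position, letter) pairs. A \emph{sunflower} is a family of distinct sets any two of which have the same intersection, its kernel. The remainders of the sets are its petals. Any family of more than $K$ sets of size at most $r$ contains a sunflower with $F$ members \citep{er}.

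\underline{Passing to a core.}
Suppose that, for some surviving $z\in Z$ and some $i$, the set $z_i$ lies in no $F$-member sunflower among the surviving points of the line through $z$ in direction $i$. Delete $z$, charge it to this line, and repeat. The points charged to one line contain no $F$-member sunflower, since the first of its members could not have been deleted. So each line is charged at most $K$ times, and a nonempty set $Z'$ survives.

\underline{An extremal family of intervals.}
Call $J$ \emph{good} for $i$ at $z$ if it is flexible for track $z_i$ and every other $z_k$ is blank on $J$. Choose $z\in Z'$, a set $I\subseteq[t]$, and pairwise disjoint intervals $J_k$ good for $k$ at $z$, for $k\in I$, so as to maximize $\sum_{k\in I}t^{-|J_k|}$. By Observation~\ref{obs:paste}, it suffices to show that $I=[t]$.

Suppose that $i\notin I$. Let $E$ consist of the endpoints of the $J_k$ and all non-blank positions of $z$, so that $|E|\le c$. The remaining positions form at most $c+1$ maximal intervals, which we call \emph{cells}. A cell either lies strictly inside some $J_k$ or is disjoint from all of them.

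Take an $F$-member sunflower through $z$ in direction $i$ within $Z'$. Its kernel is contained in $z_i$, and so avoids every $J_k$. At most $c|\Gamma|$ petals use a position in $E$, and at most one is empty. For each of the other members, choose a cell that its petal meets. If the petal meets some $J_k$, choose the cell inside a shortest such $J_k$. There are more than $(c+1)\kappa$ of these members. Hence two of them, $z'$ and $z''$, choose the same cell $J'$, and $(w,z')$ and $(w,z'')$ have interchangeable factors on it. Their petals are disjoint, so the two factors differ on track $i$. Thus $J'$ is good for $i$ at $z'$.

Every $J_k$ that the petal of $z'$ avoids is still good at $z'$, and is disjoint from $J'$. Discard the other $J_k$ and add $J'$. We discard at most $t-1$ intervals, each longer than $J'$, so the sum increases. This contradicts maximality.
\end{proof}

To apply the lemma, we show that a few known labels give sparse descriptions of other labels.

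\begin{proof}[Proof of Theorem~\ref{thm:natarajan}]
We know that $\cNdim(\H)=\Ndim(\H)\le\DS(\H)$. Appendix~\ref{app:cpac} shows that a finite-state class with $\DS(\H)<\infty$ is CPAC learnable. By Fact~\ref{fact:dims}, it remains to rule out that $\Ndim(\H)<\infty$ and $\DS(\H)=\infty$. Suppose that both hold, and let $t=\Ndim(\H)+1$.

\underline{Thin labels.}
Let $R_t$ be the regular language of paddings of realizable samples $(x_1,y_1,\dots,x_t,y_t)$. In such a word, call $y_i$ \emph{thin} over the other $t-1$ examples if it does not have $t$ pairwise disjoint flexible intervals. This notion does not depend on the order of the examples.

If the $x_i$ are distinct, some label is thin. Otherwise, list $t$ disjoint flexible intervals for each label from left to right. For $l=1,\dots,t$, select the unused label whose $l$-th interval ends first, together with that interval. The selected intervals are disjoint, so Observation~\ref{obs:paste} gives an N-shattered set of size $t$.

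\underline{Coding a label.}
Fix all tracks of length $n$ except $y_i$. Let $s_0=0$. While $s_l<n$, let $s_{l+1}$ be the least $s$ such that $(s_l,s]$ is flexible for $y_i$, or $n$ if there is none. The \emph{code} of $y_i$ is the word of length $n$ that is blank except at the positions $s_{l+1}$. There it holds the letter of $y_i$ and the interchangeability class of the factor on $(s_l,s_{l+1}-1]$.

That last interval is empty or not flexible, so its class determines $y_i$ on it. Hence the coding is injective. The code of a thin label has at most $t$ non-blank letters. The coding is definable in monadic second-order logic, so it is a regular relation.

Let $w$ denote a tuple of tracks holding $t-1$ reference examples and $t$ further instances $x_1,\dots,x_t$. Let $R$ consist of the words $(w,z_1,\dots,z_t)$ for which there are $y_1,\dots,y_t$ such that $(x_1,y_1,\dots,x_t,y_t)\in R_t$ and each $z_i$ is the code of $y_i$ relative to $x_i$ and the reference examples. This language is regular. Let $K$ be given by Lemma~\ref{lem:sparse} for $R$ and $r=t$.

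\underline{Finding a box.}
Let $d=t^2$. By Lemma~\ref{lem:thick}, there is a finite nonempty $P\subseteq\H|_X$ with $|X|=d$ whose lines all have more than $4^dtK$ points. Pad all its instances and labels to one length.

Fix $y\in P$. Every $t$-subset of $X$ has a label that is thin over the rest of the subset. Since $\binom dt>(t-1)\binom d{t-1}$, there are disjoint $A,I\subseteq X$ with $|A|=t-1$ and $|I|=t$ such that every label of $y$ on $I$ is thin over $A$. The same pair $(A,I)$ works for all $y$ in some $P'\subseteq P$ with $|P'|\ge4^{-d}|P|$.

The number of lines of $P'$ in the directions of $I$ is less than $t|P|/(4^dtK)\le|P'|/K$. Split $P'$ according to the labels outside $I$. Some part has more than $K$ times as many points as it has lines in these directions. In that part the examples on $A$ are fixed. Use them as reference examples, and replace the labels on $I$ by their codes. Lemma~\ref{lem:sparse} gives a box of codes in $R$. Since the coding is injective, it decodes to a box in $\H|_I$. Thus $\Ndim(\H)\ge t$, a contradiction.
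\end{proof}

\subsection{The Undecidability of Learnability}

Consider deterministic Turing machines with one tape, infinite to the right, started on the first cell of a blank tape.

\begin{theorem}\label{thm:reduction}
From a machine $T$ one can compute a presentation of a finite-state class $\H_T$ with the following property. If $T$ visits exactly $S\in\{1,2,\dots,\infty\}$ cells, then
\[
\left\lfloor (S-1)/2\right\rfloor\le\Ndim(\H_T)\le\DS(\H_T)\le S .
\]
\end{theorem}

An automaton cannot check a computation history, because it cannot compare consecutive configurations. We divide this work among the hypotheses and instances involved in shattering a set, so that each of them checks one tape cell. The difficulty is that subsets of shattered sets are shattered. No condition on pairs can therefore require that every cell has a checker. We deal with this by writing down many histories. Each checker demands that the history it completes be followed by extensions with each of the other checkers. This forces some history to be checked in full.

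\paragraph{Scripts.}
A configuration of width $r$ is a word of length $r$ that lists the first $r$ cells, with the state attached to the scanned cell. For configurations of equal width, write $w\vdash w'$ if $w'=w$ or $w'$ follows from $w$ in one step. A \emph{run of width $r$} is a sequence $w_0\vdash\dots\vdash w_k$, with $k\ge1$, that starts in the initial configuration of width $r$ and ends with the head on cell $r$. Such a run exists if and only if $r\le S$.

A \emph{step} is a two-track word whose upper track $w$ and lower track $w'$ satisfy $w\vdash w'$. We call its positions \emph{slots}. A \emph{block} is a nonempty sequence of steps in which the first upper track is an initial configuration and the last lower track has the head on its last cell. A \emph{script} is a nonempty sequence of blocks, written as one word with flags at the ends of steps and blocks. Consecutive steps need not fit together or even have the same width. Scripts therefore form a regular language.

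\paragraph{Checkers.}
A \emph{checker} is a script with two more bits in each slot. One says whether the checker \emph{occupies} the slot, and the other is its \emph{data bit}. We require the following.
\begin{enumerate}
\item[(S1)] In each block, the checker occupies either no slot (it is \emph{absent}) or exactly one slot of every step. In the second case, the lower symbol of its slot in each step equals the upper symbol of its slot in the next step of the block. Also, its slot is first in every step of the block or in none, and last in every step or in none.
\end{enumerate}
We can thus say that a checker is \emph{first} or \emph{last} in a block. We say that it is \emph{kept} in a block if it is neither absent nor last.
\begin{enumerate}
\item[(S2)] If the checker is first in a block and kept in the next block, then it is first in the next block.
\end{enumerate}
A pair $(\theta,x)$ of checkers over the same script is \emph{compatible with value} $c\in\{0,1\}$ if the following hold. The last two conditions are imposed for both $(a,b)=(\theta,x)$ and $(a,b)=(x,\theta)$.
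\begin{enumerate}
\item[(C1)] In some block, $\theta$ is both first and last.
\item[(C2)] In every slot occupied by one of the two checkers, the data bit of the other is $c$.
\item[(C3)] In each block, the slot of $b$ comes directly after the slot of $a$ in every step or in none. In the former case we say that $b$ \emph{follows} $a$. If $b$ follows $a$ in a block and $b$ is kept in the next block, then $b$ follows $a$ there too.
\item[(C4)] If $a$ is last in block $s$ and $b$ is absent from it, then there is $s'>s$ such that $a$ is kept in blocks $s+1,\dots,s'$, and $b$ is last and follows $a$ in block $s'$.
\end{enumerate}
By (C1) and (C2), a compatible pair has only one value. Let $\Theta=\X$ be the set of checkers, take two new symbols $0$ and $1$, and define $\H_T$ by
\[
h_\theta(x)=\begin{cases}c&\text{if $(\theta,x)$ is compatible with value $c$,}\\ \theta&\text{if $(\theta,x)$ is not compatible.}\end{cases}
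\]
All the conditions above are first-order statements about positions, their order and their letters. By Fact~\ref{fact:regular}, a presentation of $\H_T$ can be computed from $T$.

\begin{lemma}\label{lem:complete}
If $S\ge2d+1$, then $\Ndim(\H_T)\ge d$.
\end{lemma}

\begin{proof}
Let $B$ be the matrix whose rows are the elements of $\{0,1\}^d$. Consider all nonempty sequences of distinct rows and columns that start with a row and alternate between rows and columns. Their lengths are at most $2d+1$. List them in depth-first order, each before its extensions. Form a script with one block for each sequence, made from a run whose width is the length of the sequence.

Give each row and each column $a$ a checker over this script. In the block of $(a_1,\dots,a_r)$, it occupies the $k$-th slot of every step if $a=a_k$, and it is absent if $a$ does not occur. Set to $B_{ij}$ the data bits of row $i$ in the slots of column $j$, and those of column $j$ in the slots of row $i$. Set the other data bits to zero.

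Conditions (S1), (C1) and (C2) are immediate. Each sequence with its last term removed is a prefix of the preceding sequence, which gives (S2) and (C3). For (C4), if $a$ ends the sequence $\pi$ and $b$ does not occur in $\pi$, take the block of $(\pi,b)$. Every sequence after $\pi$ up to $(\pi,b)$ properly extends $\pi$, so $a$ is kept throughout. Thus row $i$ and column $j$ are compatible with value $B_{ij}$, and the $d$ column checkers are N-shattered.
\end{proof}

\begin{lemma}\label{lem:sound}
If $\H_T$ DS-shatters a set of size $d\ge2$, then $S\ge d$.
\end{lemma}

\begin{proof}
Let $P$ be a pseudo-cube on points $x_1,\dots,x_d$. Suppose that a pattern in $P$ has a label $\theta\notin\{0,1\}$ at some point. Its neighbor in any other direction has this label too. Both patterns are then restrictions of $h_\theta$, which is impossible. So $P\subseteq\{0,1\}^d$, and hence $P=\{0,1\}^d$. Choose $\theta_1,\dots,\theta_d$ with $h_{\theta_i}(x_j)=\mathbf 1[i=j]$.

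All the pairs $(\theta_i,x_j)$ are compatible, so these checkers share one script. No slot is occupied by two different $\theta_i,\theta_{i'}$, since by (C2) the data bit of $x_i$ in that slot would be both $1$ and $0$. Likewise, no slot is occupied by two of the $x_j$.

Say that a block \emph{displays} a sequence $a_1,\dots,a_r$, alternating between the $\theta_i$ and the $x_j$, if $a_1$ is first, each $a_{k+1}$ follows $a_k$, and $a_r$ is last. Then every step of the block has exactly $r$ slots, and $a_k$ occupies the $k$-th. By (S1), each lower track equals the next upper track. So the block is a run of width $r$, and $S\ge r$. It suffices to show that, for each $r\le d$, some block displays a sequence of length $r$.

For $r=1$ this is (C1). Suppose that block $s$ displays $a_1,\dots,a_r$ with $r<d$. Consider the $d$ checkers of the kind opposite to $a_r$. Each of the $r$ slots of the first step holds at most one of them, so one of them, $b$, is absent. Let $s'$ be given by (C4) for $a_r$ and $b$.

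We claim that in each of the blocks $s,\dots,s'$, the checker $a_1$ is first and each $a_{k+1}$ follows $a_k$. Assume this for a block $l<s'$. By (C4), $a_r$ is kept in block $l+1$. Whenever $a_{k+1}$ is kept there, (C3) shows that it follows $a_k$, so $a_k$ is kept as well. Descending to $a_1$ and applying (S2) proves the claim for block $l+1$. Hence block $s'$ displays $a_1,\dots,a_r,b$.
\end{proof}

Since $S\ge1$, Lemmas~\ref{lem:complete} and~\ref{lem:sound} prove Theorem~\ref{thm:reduction}. Combining our results gives the main theorem of the paper.

\begin{theorem}\label{thm:main}
For finite-state classes, PAC and CPAC learnability coincide. With finitely many labels, learnability is decidable in polynomial time. With no restriction on the labels, it is complete for the recursively enumerable sets under many-one reductions.
\end{theorem}

\begin{proof}
The first two claims follow from Theorem~\ref{thm:natarajan} and Corollary~\ref{cor:finite}. By Theorem~\ref{thm:natarajan}, a class is learnable exactly when the decidable statement $\Ndim(\H)\le d$ holds for some $d$. So learnability is recursively enumerable.

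Given a machine $T_0$, let $T$ simulate $T_0$ on the empty input, visit a new cell after each simulated step, and halt if $T_0$ does. Then $T$ visits finitely many cells if and only if $T_0$ halts. By Theorem~\ref{thm:reduction} and Fact~\ref{fact:dims}, this holds if and only if $\H_T$ is learnable.
\end{proof}

\begin{remark}
No computable function of a presentation bounds the Natarajan dimension of all learnable finite-state classes, since comparing $\Ndim(\H)$ with such a bound would decide learnability. The same is therefore true of the sample complexity at a small fixed $\epsilon$ and $\delta$. Also, the compatible pairs alone define a \emph{partial} binary class whose VC dimension is finite exactly when $S$ is. For automata with outputs $0$ and $1$, finiteness of the VC dimension is thus decidable in polynomial time, and allowing the output ``undefined'' makes it undecidable.
\end{remark}

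\subsection{The DS Dimension}

A distinguisher dimension is defined by a family $\Psi$ of maps $\Y\to\{0,1,*\}$. It asks for $2^d$ hypotheses that give all binary patterns on $d$ points after one map is applied at each point. If $\Psi$ is described by a regular relation, as it is for the Natarajan and graph dimensions, this is a first-order statement for each $d$. Such a dimension can therefore be computed from a presentation whenever it is finite. The next result gives a computational counterpart to the theorem of \citet{glu} that the DS dimension is not a distinguisher dimension.

\begin{proposition}
For finite-state classes with $|\X|=2$, it is undecidable whether $\DS(\H)=2$.
\end{proposition}

\begin{proof}
Let $T$ be a machine whose initial configuration $c_0$ is not halting. For a non-halting configuration $c$, obtain $\sigma(c)$ by appending a blank cell and executing one step. For a halting $c$, let $\sigma(c)=c_0$. The graph of $\sigma$ is regular, so the class of all patterns $(c,c)$ and $(c,\sigma(c))$ on two points is finite-state.

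These patterns are the edges of a bipartite graph, and the DS dimension is $2$ exactly when this graph has a cycle. The graph is obtained by subdividing each arc $c\to\sigma(c)$, so it has a cycle exactly when $\sigma$ has a periodic orbit. Non-halting steps increase the length. A periodic orbit must therefore contain a halting configuration, and hence $c_0$. So one exists if and only if $T$ halts.
\end{proof}

\section{Conclusion}

We determined when the learnability of a finite-state class can be decided. Uniform convergence has a polynomial-time test, which also decides learnability when there are finitely many labels. For infinitely many labels, the computable Natarajan dimension still characterizes PAC and CPAC learnability of these classes, but deciding its finiteness is as hard as the halting problem. Our positive results use the finite-state assumption in an essential way. It remains open whether they extend to tree automata, and whether online learnability shows the same dependence on the label space.

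\appendix

\section{Proof of Proposition~\ref{prop:erm}}\label{app:erm}

By Lemma~\ref{lem:necessary}, $L$ is not universal. So there is $d$ such that, at every length, the binary class $\{v\mapsto\mathbf 1[(u,v)\in L]\}_u$ has VC dimension at most $d$.

Let the sample have $m$ examples of length at most $n$, and let $v_1,\dots,v_m$ be these examples with infinite padding. For $u\in\Sigma_1^l$, let $z(u)\in Q^m$ list the states reached on $(u,v_i[1..l])$. Fix a separating suffix for each pair of distinct states. The vector $z(u)$ is determined by the acceptance patterns obtained on appending these suffixes. By the Sauer--Shelah lemma, each suffix gives at most $(m+1)^d$ patterns. Hence, for each $l$, there are at most $(m+1)^{d|Q|^2}$ vectors $z(u)$. After position $n$ all the $v_i$ agree, so every later vector is the image of a vector at length $n$ under a single map $Q\to Q$.

Fix an automaton for $\Theta\#^*$. Associate with $u$ the triple consisting of $\min(|u|,n)$, the vector $z(u)$, and the state of this automaton on $u$. There are polynomially many reachable triples, and the triple of $ua$ is determined by that of $u$ and the letter $a$. Breadth-first search finds them all, with a shortest word for each. If $|u|\ge n$ and $u$ is a padding of $\theta$, the accepting coordinates of $z(u)$ are exactly the examples that $h_\theta$ labels correctly. We return a $\theta$ that maximizes their number. \qed

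\section{Proof of Lemma~\ref{lem:thick}}\label{app:thick}

Suppose that the conclusion fails for some $d$ and $K$, and let $N=\Ndim(\H)$. Take a large $s$, let $m=2ds$, and let $P$ be a pseudo-cube of $\H$ on $m+s$ points.

By assumption, the projection of $P$ to any $d$ points can be emptied by repeatedly deleting a line with at most $K$ remaining points. Associate with each deleted line the list of its remaining labels, and with every other line the empty list. Then every pattern of the projection has a coordinate whose label is on the list determined by the other $d-1$ labels.

For $y\in P$, a set $A$ of $m$ points and a point $x\notin A$, let the \emph{menu} of $x$ be the union of its lists over all $(d-1)$-subsets of $A$. The menu depends only on $A$, $x$ and $y|_A$, and has at most $Km^d$ labels. Among any $m+1$ points, fewer than $d$ have their label off the menu computed from the other $m$, since $d$ such points would contradict the previous paragraph. So, for a uniformly random $A$, the expected number of points outside $A$ whose label is off its menu is at most $sd/(m+1)\le1/2$.

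It follows that, for some $A$, at least half of the $y\in P$ have all their labels outside $A$ on the menus. The same is then true within some fiber of $P$ over $A$. This fiber is an $s$-dimensional pseudo-cube, so it has at least $2^s$ points, by induction on $s$. Fact~\ref{fact:dims} gives $2^{s-1}\le s^N(K(2ds)^d)^{2N}$, which is false for large $s$. \qed

\section{From PAC to CPAC Learnability}\label{app:cpac}

Let $\H$ be finite-state with $\DS(\H)=d<\infty$. We truncate the labels at the largest observed length, following the treatment of countable domains by \citet{emx}. We then validate over subsamples, as in \citet{hopkins}.

We use the one-inclusion bound of \citet{pabbaraju26}: for every finite $P\subseteq\Y^X$ of DS dimension at most $d$, some rule guesses $y(x)$ from $x$ and $y|_{X\setminus\{x\}}$ and errs on at most $d$ points for each $y\in P$. For a finite set $X$ and a bound $\ell$, let $P(X,\ell)$ consist of the patterns in $\H|_X$ whose labels have length at most $\ell$. This set is finite and computable, so we can search for the first such rule for it.

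For a sample $V$ with instance set $X$, define a predictor $f_{V,\ell}$. On $x\in X$ it returns the first label that $V$ gives to $x$. Elsewhere it applies the rule for $P(X\cup\{x\},\ell)$ to the labels of $V$, and returns a fixed default label if these do not extend to a member of that set. The predictor is total and computable.

The learner splits its sample into parts of sizes $m$, $m$ and at least $m^2$, with $m$ as large as possible. Let $\ell$ be the largest label length in the first part. Among the at most $2^m$ predictors $f_{V,\ell}$, where $V$ is a subsample of the second part, it returns one with the least error on the third part. On samples too small to split it returns the default label.

Fix $h\in\H$ with risk within $\epsilon/3$ of the infimum. Call an example $(x,y)$ \emph{good} if $y=h(x)$ and $|y|\le\ell$, and let $V$ consist of the good examples in the second part. By exchangeability, a fresh example has a label longer than $\ell$ with probability at most $1/(m+1)$. Also by exchangeability, it is good and mislabeled by $f_{V,\ell}$ with probability at most $d/(m+1)$. Hence $\R_D(f_{V,\ell})\le\R_D(h)+Z$, where $Z\ge0$ and $\mathbb E Z\le(d+1)/(m+1)$.

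For all $m$ above a bound depending only on $d$, $\epsilon$ and $\delta$, Markov's inequality gives $Z\le\epsilon/3$ with probability at least $1-\delta/2$. For such $m$, Hoeffding's inequality and a union bound also show that the third part estimates all $2^m$ risks within $\epsilon/6$ with probability at least $1-\delta/2$. On both events the output has risk at most $\inf_{h'\in\H}\R_D(h')+\epsilon$. \qed

\end{document}
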